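\documentclass{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Spec}{Spec}
\newcommand{\eoe}{\null\hfill$\diamond$}

\title[The pseudospectral boundary and fault points]{Elementary proofs for
the pseudospectral boundary and its fault points, with two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $\delta>0$, the boundary of the $\delta$-pseudospectrum of a matrix is a
piecewise smooth part of an algebraic curve. Its finitely many singular points
are cusps or self-intersections, and every cusp of non-zero angle is a fault
point. We derive this theorem of Boulton and Lancaster from a discriminant, a
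Laplacian and the implicit function theorem. Their statement omits the words
``of non-zero angle'', and a $3\times 3$ example shows that these are needed.
We also obtain their theorem on the fault points of $3\times3$ triangular
matrices from two minors, and identify the exceptions to it, which occur only
at a repeated eigenvalue.
\end{abstract}

\maketitle

\section{Preliminaries}

This note gives elementary proofs of results of Boulton and Lancaster \cite{bl}
on the shape of pseudospectra. Fix $A\in\C^{n\times n}$, identify
$\lambda=x+iy$ with $(x,y)\in\R^2$, and write
\[
   s_1(\lambda)\geq\dots\geq s_n(\lambda)\geq 0
\]
for the singular values of $P(\lambda)=\lambda-A$. These are continuous
functions, and their squares are the roots in $S$ of the real polynomial
\[
   d(x,y,S)=\det\big(P(\lambda)^*P(\lambda)-S\big).
\]
For $\delta>0$, the pseudospectrum in the Euclidean operator norm is the
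compact set
\[
   \Spec_\delta A=\{\lambda\in\C: s_n(\lambda)\leq\delta\};
\]
see \cite{te}. Its boundary will be called $\Gamma$. Note that $s_n=\delta$ on
$\Gamma$. As in \cite{bl,blp}, $\lambda$ is a \emph{fault point} if
$s_j(\lambda)=s_n(\lambda)$ for some $j$ such that the functions $s_j$ and
$s_n$ are not identical. The set of fault points is $\F_A$.

The main theorem of Boulton and Lancaster, \cite[Theorem~3]{bl}, makes three
assertions:
\begin{itemize}
\item[(i)] $\Gamma$ is a piecewise smooth part of an algebraic curve, with
finitely many singular points;
\item[(ii)] each singular point is a cusp or a self-intersection;
\item[(iii)] each cusp is a fault point.
\end{itemize}
Assertion (i) goes back to Alam and Bora \cite{ab}. In \cite{bl} it is quoted
from \cite[Theorem~7]{blp}, whose proof takes the structure of real algebraic
curves as known. For (ii) and (iii), the authors of \cite{bl} use analytic
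perturbation theory to assign a generic multiplicity to each singular value.
They then differentiate fractional powers of $d$ and compare the resulting
exceptional sets with $\F_A$. Their last step, that a point of $\Gamma$ with
$\nabla s_n=0$ is a self-intersection, is stated without proof.

The proof in Section~\ref{s2} needs no perturbation theory, no fractional powers
of $d$ and no structure theorem for algebraic curves. It gives (i) and (ii), and
it gives (iii) for every cusp of non-zero angle, that is, every cusp at which
$\Gamma$ has no tangent line. For cusps of angle zero (iii) is false, as is the
unproved step just mentioned; Section~\ref{s3} contains a counterexample.
Section~\ref{s4} is independent of the rest. There we shorten the proofs of the
block diagonalisation and of the $3\times3$ theorem in
\cite[Theorems~5 and~11]{bl}, and correct a degenerate case of the latter.

\section{Regularity of the boundary}\label{s2}

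We begin with the function
\[
   \varphi(\lambda)=s_n(\lambda)^{-2}=\|P(\lambda)^{-1}\|^2,
   \qquad\lambda\notin\Spec A .
\]
Part (a) of the following lemma is well known; see \cite[Section~2]{blp}. The
comparison function $h$ in the proof is the one used by Cornean, Garde and
Jensen \cite{cgj} to estimate the growth of the resolvent norm.

\begin{lemma}\label{l1}
Let $\lambda_0\notin\Spec A$.
\begin{itemize}
\item[(a)] The point $\lambda_0$ is not a local minimum of $s_n$.
\item[(b)] If $\lambda_0\notin\F_A$, then $\varphi$ is real analytic near
$\lambda_0$ and $\Delta\varphi(\lambda_0)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a unit vector $v$ at which $P(\lambda_0)^{-1}$ attains its norm, and put
$h(\lambda)=\|P(\lambda)^{-1}v\|^2$. Since $P(\lambda)^{-1}v$ is holomorphic,
\[
   h\leq\varphi,\qquad h(\lambda_0)=\varphi(\lambda_0),\qquad
   \Delta h=4\|P(\lambda)^{-2}v\|^2>0 .
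\]
Thus $\lambda_0$ is not a local maximum of $h$, and so not of $\varphi$. This
is (a).

Let $m$ be the number of indices $j$ with $s_j\equiv s_n$. The continuous
function $s_n^2$ is everywhere a root of $\partial_S^{m-1}d$. If
$\lambda_0\notin\F_A$, this root is simple at $\lambda_0$, so it is analytic
nearby by the implicit function theorem. Finally $\varphi-h$ has a minimum at
$\lambda_0$, whence $\Delta\varphi(\lambda_0)\geq\Delta h(\lambda_0)>0$.
\end{proof}

Following \cite{blp}, consider the set where $\delta$ is one of the singular
values,
\[
   Z=\{(x,y): f(x,y)=0\},\qquad f(x,y)=d(x,y,\delta^2).
\]
The part of $f$ of highest degree is $(x^2+y^2)^n$. Hence $Z$ is an algebraic
curve, and
\begin{equation}\label{incl}
   \Gamma\subseteq\{s_n=\delta\}\subseteq Z\subseteq\Spec_\delta A .
\end{equation}
We cut $Z$ along vertical lines. This is the simplest case of the classical
cylindrical decomposition \cite[Chapter~2]{bcr}, and we prove what we need. By a
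\emph{smooth arc} we mean an embedded $C^1$ arc with non-vanishing derivative.

\begin{lemma}\label{l2}
There are finitely many vertical lines, each meeting $Z$ in a finite set, such
that in each of the remaining open strips $Z$ consists of finitely many real
analytic graphs $y_1(x)<\dots<y_l(x)$ spanning the strip. The closure of each
graph is a smooth arc.
\end{lemma}

\begin{proof}
Let $g$ be the product of the distinct irreducible factors of $f$ in $\R[x,y]$.
As $f$ is monic in $y$, we may take $g$ monic in $y$. Since $g$ has no repeated
factor, its discriminant with respect to $y$ is a non-zero polynomial in $x$.
Draw the vertical lines through its real zeros. Between these lines the roots of
$g(x,\cdot)$ are simple, so the real roots are constant in number and analytic
in $x$. As $Z$ is bounded, the unbounded strips contain no graphs.

In particular, $g=g_y=0$ has finitely many real solutions. The same argument
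applies after any rotation of the axes, so $g=g_x+pg_y=0$ has finitely many real
solutions for each $p\in\R$. Hence $y_j'$ takes each value only finitely often.
So does $y_j$, because $f$ is monic in $x$. By the intermediate value theorem, a
continuous function with this property has a limit in $[-\infty,\infty]$ at each
end of its interval. Thus each graph, being bounded, has two end points, and its
unit tangent converges at both.
\end{proof}

Call these graphs \emph{edges}, and call the points of $Z$ on the vertical lines
\emph{vertices}. The word ``cusp'' is not defined in \cite{bl}. For (ii) to hold
it must cover the corners formed by two overlapping discs, so we use it in the
following wide sense.

\begin{definition}
A point of $\Gamma$ is \emph{singular} if $\Gamma$ is not locally a smooth arc
passing through it. Suppose that near $\lambda_0$ the set $\Gamma$ consists of
$N$ smooth arcs which issue from $\lambda_0$ and are otherwise disjoint. Then
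$\lambda_0$ is a \emph{self-intersection} if $N\geq4$. It is a \emph{cusp of
angle} $\theta$ if $N=2$ and the initial directions of the two arcs make an
angle $\theta\in[0,\pi)$.
\end{definition}

\begin{theorem}\label{main}
Let $A\in\C^{n\times n}$, $\delta>0$ and $\Gamma=\partial\Spec_\delta A$.
\begin{itemize}
\item[(a)] $\Gamma$ is a union of finitely many smooth arcs of the algebraic
curve $Z$, which are disjoint and real analytic except possibly at their end
points. It has finitely many singular points, and each is a cusp or a
self-intersection.
\item[(b)] Let $\lambda_0\in\Gamma\setminus\F_A$. If
$\nabla s_n(\lambda_0)\neq0$, then $\Gamma$ is an analytic arc near $\lambda_0$.
Otherwise, in suitable real analytic coordinates $(u,w)$ centred at $\lambda_0$,
it is the curve
\[
   w^2=u^k
\]
for some integer $k\geq2$. This is a self-intersection if $k$ is even, and a
cusp of angle zero if $k$ is odd.
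\end{itemize}
In particular, every cusp of non-zero angle belongs to $\F_A$.
\end{theorem}

\begin{proof}
(a) The edges divide each strip into connected regions. By \eqref{incl},
$s_n-\delta$ has a constant non-zero sign in each region, and every edge lies in
$\Spec_\delta A$. If the sign is negative on both sides of an edge, that edge
misses $\Gamma$. If not, the whole edge lies in $\Gamma$, and then the two signs
are opposite by Lemma~\ref{l1}(a). So $\Gamma$ consists of the edges across
which $s_n-\delta$ changes sign, together with some vertices.

Let $\lambda_0\in\Gamma$ be a vertex, and let $N$ edges of $\Gamma$ end there. A
small circle about $\lambda_0$ crosses each edge ending at $\lambda_0$ once, and
meets $Z$ nowhere else. There are $N$ changes of sign around this circle, so $N$
is even. If $N=0$, a punctured disc about $\lambda_0$ misses $\Gamma$, and so
lies wholly inside or wholly outside $\Spec_\delta A$. The first alternative
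contradicts $\lambda_0\in\Gamma$, and the second contradicts Lemma~\ref{l1}(a).
If $N=2$, the two edges either join into a smooth arc or form a cusp. If
$N\geq4$, we have a self-intersection. Only vertices can be singular, so (a)
follows.

(b) Translate $\lambda_0$ to the origin. By Lemma~\ref{l1}(b), $\varphi$ is
analytic there, and locally $\Spec_\delta A=\{\varphi\geq\delta^{-2}\}$. If
$\nabla\varphi(0)\neq0$, the implicit function theorem gives the claim.

Let $\nabla\varphi(0)=0$. Since $\Delta\varphi(0)>0$, we may assume
$\varphi_{yy}(0)>0$, exchanging $x$ and $y$ if necessary. We complete the
square, as in the Morse lemma with a parameter. Solve $\varphi_y(x,\eta(x))=0$
for an analytic $\eta$ with $\eta(0)=0$. Taylor's formula in $y$ gives
\begin{equation}\label{split}
   \varphi(x,y)-\delta^{-2}=(y-\eta(x))^2q(x,y)-\psi(x),
\end{equation}
where $q$ and $\psi$ are analytic, $q(0,0)>0$ and $\psi(0)=\psi'(0)=0$. Because
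$0\in\Gamma$, the function $\psi$ takes positive values arbitrarily near $0$.
Hence $\psi(x)=x^kc(x)$ with $k\geq2$ and $c(0)\neq0$, where $c(0)>0$ if $k$ is
even. Taking real roots,
\[
   u=x\,c(x)^{1/k},\qquad w=(y-\eta(x))\,q(x,y)^{1/2}
\]
are analytic local coordinates. In them the pseudospectrum is $\{w^2\geq u^k\}$,
so its boundary is $\{w^2=u^k\}$. For even $k$ this is a pair of arcs
$w=\pm u^{k/2}$ through the origin, so $N=4$. For odd $k$ we have $u\geq0$, and
the two arcs leave the origin in the same direction.
\end{proof}

\section{A cusp which is not a fault point}\label{s3}

Saddle points of $s_n$ are familiar as places where components of the
pseudospectrum coalesce \cite{abbo}. However, odd exponents also occur in
Theorem~\ref{main}(b).

\begin{example}
Let $\delta=1$ and
\[
   A=\begin{pmatrix}0&3&1\\0&1&3\\1&0&0\end{pmatrix}.
\]
With $\rho=x^2+y^2$,
\[
   P(\lambda)^*P(\lambda)-I=
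   \begin{pmatrix}
     \rho&-3\overline\lambda&-2x\\
     -3\lambda&\rho-2x+9&6-3\overline\lambda\\
     -2x&6-3\lambda&\rho+9
   \end{pmatrix}.
\]
The singular values at $\lambda=0$ are therefore $4$, $2$ and $1$, and
$0\notin\F_A$. The determinant of the last matrix is
\[
   f=-36y^2-10x^3+54xy^2-4x^2\rho-2x\rho^2+\rho^3 .
\]
Also $f=(s_1^2-1)(s_2^2-1)(s_3^2-1)$, so near the origin $\varphi-1$ equals $-f$
times a positive analytic function. As $f(x,0)$ changes sign at $x=0$, we have
$0\in\Gamma$. Moreover $\nabla\varphi(0)=0$ and $\varphi_{yy}(0)>0$. Since $A$
is real, $\varphi$ is even in $y$. Thus $\eta=0$ in \eqref{split}, and
$\psi(x)=1-\varphi(x,0)$ vanishes to order $k=3$.

So $\Gamma$ has an ordinary cusp at the origin, with $18y^2\sim-5x^3$. This
point is neither a self-intersection nor a fault point. \eoe
\end{example}

By Theorem~\ref{main}(b), such a cusp requires $\delta$ to be a critical value
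of the analytic function $s_n$ on $\C\setminus(\F_A\cup\Spec A)$. The critical
values of a $C^\infty$ function form a null set (Sard's theorem). Hence, for
each $A$, assertion (iii) holds without restriction for almost every $\delta$.

\section{The Schur form and the fault points of small matrices}\label{s4}

Unitary similarity does not change the functions $s_j$, so let $A=(a_{ij})$ be
upper triangular. Join $i<j$ whenever $a_{ij}\neq0$. By \cite[Theorem~5]{bl},
$A$ is unitarily similar to a direct sum of upper triangular blocks with
connected graphs, one for each component of this graph. The proof there uses a
sequence of plane rotations, but the usual reordering of a sparse matrix is
enough. List the indices one component at a time, in increasing order within
each component, and conjugate $A$ by the corresponding permutation matrix.
Entries linking different components are zero, each diagonal block is still
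upper triangular, and the graph has only been relabelled.

A block of size three has the form
\begin{equation}\label{B}
   B=\begin{pmatrix}\alpha_1&r&s\\0&\alpha_2&t\\0&0&\alpha_3\end{pmatrix},
   \qquad\text{with at most one of $r,s,t$ equal to }0 .
\end{equation}
Its fault points are studied in \cite[Theorem~11]{bl} through Cauchy
interlacing, an explicit eigenvector and an equation involving radicals. We use
two minors instead, and they also locate the point. The two exceptions in (b)
are missing from \cite{bl}. They concern an eigenvalue, which never lies on
$\Gamma$.

\begin{theorem}\label{three}
Let $B$ be as in \eqref{B}.
\begin{itemize}
\item[(a)] If $rst\neq0$, then $\F_B$ has at most one point. With $\tau=rt/s$
and $\mu=\alpha_1-\alpha_2$, such a point is $\lambda=\alpha_2-\kappa\tau$,
where $\kappa>0$ and
\begin{equation}\label{lin}
   \kappa\big(|r|^2-|\tau|^2-2\operatorname{Re}(\overline\mu\tau)\big)
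   =|r|^2+|\mu|^2 .
\end{equation}
In particular $\arg(\alpha_2-\lambda)=\arg(r\overline st)$.
\item[(b)] If $rst=0$, then $\F_B=\varnothing$, unless $r=0$ and
$\alpha_1=\alpha_2$, or $t=0$ and $\alpha_2=\alpha_3$. In these two cases
$\F_B=\{\alpha_2\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $s_2(\lambda)=s_3(\lambda)=\sigma$, as happens at every fault
point. Let $a,b,c$ be the diagonal entries of $M=B-\lambda$. Being eigenvalues
of $M$, they have modulus at least $\sigma$. If $\sigma=0$, then $M$ has rank
one, and so $rt=sb$.

The hermitian matrix $H=M^*M-\sigma^2$ has rank at most one. Its first two rows
are
\[
   \begin{pmatrix}
     |a|^2-\sigma^2&\overline ar&\overline as\\
     a\overline r&|b|^2+|r|^2-\sigma^2&\overline rs+\overline bt
   \end{pmatrix}.
\]
The two minors containing the last column vanish, which gives
\begin{equation}\label{minors}
   (|b|^2-\sigma^2)\,s=\overline b\,rt,\qquad
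   (|a|^2-\sigma^2)\,\overline b\,t=\sigma^2\,\overline r s .
\end{equation}
A factor $\overline a$ was cancelled in the first identity. That identity holds
for $a=0$ too, since then $\sigma=0$ and $rt=sb$.

(a) Here $b\neq0$, for otherwise $\sigma=0$ and $rt=sb=0$. The first identity
reads $\overline b\tau=|b|^2-\sigma^2\geq0$. Hence $b=\kappa\tau$ with
$\kappa>0$, and $\sigma^2=\kappa(\kappa-1)|\tau|^2$. Now \eqref{minors} becomes
\[
   |b|^2-\sigma^2=\kappa|\tau|^2,\qquad |a|^2-\sigma^2=(\kappa-1)|r|^2 .
\]
Subtract, and use $a=\kappa\tau+\mu$, to obtain \eqref{lin}. The right side of
this linear equation is positive, so it has at most one solution $\kappa$.

(b) Suppose $\sigma>0$, so that $ab\neq0$. By \eqref{minors}, $s=0$ implies
$rt=0$, and $t=0$ implies $rs=0$. If $r=0\neq t$, then \eqref{minors} gives
$H_{11}=0$. As $H$ is hermitian of rank at most one, this forces
$H_{13}=\overline as=0$, so $s=0$. Each case contradicts \eqref{B}.

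Hence $\sigma=0$ and $M$ has rank one, so $rt=sb$ and $at=rc=0$. Exactly one of
$r,s,t$ vanishes, and it cannot be $s$. We conclude that $r=a=b=0$ or $t=b=c=0$.
These are the two exceptional cases, with $\lambda=\alpha_2$. Conversely, in
either case $B-\alpha_2$ has rank one. Then $s_2=s_3$ at $\alpha_2$ and, by the
above, nowhere else, so $\F_B=\{\alpha_2\}$.
\end{proof}

\begin{example}
In \cite[Example~2]{bl} the diagonal is $(3/4,\,5/4,\,-3/4)$ and $r=s=t=1$.
Equation \eqref{lin} gives $\kappa=5/4$. The only possible fault point is
therefore $\lambda=0$, with $\sigma^2=\kappa(\kappa-1)=5/16$. This agrees with
the conic point found there. \eoe
\end{example}

\begin{thebibliography}{9}

\bibitem{ab} {\scshape R.~Alam, S.~Bora}, On sensitivity of eigenvalues and
eigendecompositions of matrices, \textit{Linear Algebra Appl.}, \textbf{396}
(2005), pp.~273--301.

\bibitem{abbo} {\scshape R.~Alam, S.~Bora, R.~Byers, M.L.~Overton},
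Characterization and construction of the nearest defective matrix via
coalescence of pseudospectral components, \textit{Linear Algebra Appl.},
\textbf{435} (2011), pp.~494--513.

\bibitem{bcr} {\scshape J.~Bochnak, M.~Coste, M.-F.~Roy}, \emph{Real Algebraic
Geometry}, Springer, 1998.

\bibitem{bl} {\scshape L.~Boulton, P.~Lancaster}, On the boundary of the
pseudospectrum and its fault points, arXiv:math/0702218 (2007).

\bibitem{blp} {\scshape L.~Boulton, P.~Lancaster, P.~Psarrakos}, On
pseudospectra of matrix polynomials and their boundaries, \textit{Math. Comp.},
\textbf{77} (2008), pp.~313--334. Numbering as in arXiv:math/0604229.

\bibitem{cgj} {\scshape H.~Cornean, H.~Garde, A.~Jensen}, On the directional
growth of the resolvent norm, arXiv:2602.18211 (2026).

\bibitem{te} {\scshape L.N.~Trefethen, M.~Embree}, \emph{Spectra and
Pseudospectra}, Princeton University Press, 2005.

\end{thebibliography}
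\end{document}
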